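# Sample Thresholds for Resolving the Rotation in Directed Graph Filter Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input and output covariances of one diffusion process determine an asymmetric graph filter only up to a rotation. Shafipour et al. remove this ambiguity using the exact covariances of additional processes. We ask how many samples of those processes are needed. The filter is treated as an unstructured $N\times N$ matrix, and one white reference process is known exactly. Each of $M$ further processes supplies $\alpha N$ outputs, driven by Gaussian inputs with a known, randomly oriented covariance. We give a spectral estimator and compute its limiting accuracy above an explicit sample size. For $M\ge3$ inputs that are white on random subspaces of dimension $qN$, it correlates with the rotation once $\alpha>q/(q+(M-1)(1-q))$. We prove that no estimator does so below this value if $q\le1/2$ or $q\ge1-1/M$. This restriction is sharp: for every $q$ in between, strictly fewer samples determine the filter exactly, up to sign. There we bound the optimal threshold from both sides without determining it. For square Wishart input covariances, the threshold is $1/M+O(1/M^2)$.

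## I. Introduction

Covariance matrices are symmetric, while the interactions in a directed network are not. Second-order methods for digraph inference must therefore recover information that a single covariance omits. A natural remedy is to excite the network with several statistically different inputs. This paper studies the sample cost of that remedy.

### A. Recovering the Rotation Hidden by a Covariance

Shafipour, Buciulea, Segarra, Marques, and Mateos [1] model observations as $\mathbf y_m=H\mathbf x_m$. The filter $H$ is a polynomial in an unknown graph-shift operator, and the input covariances $C_m$ are known. Their first step estimates $H$, as an unstructured matrix, from
$$C_{\mathbf y,m}=HC_mH^\top .$$
Their second step finds a sparse shift that commutes with the estimate.

One such equation determines $H$ up to an orthogonal factor [1, Prop. 1], and four suitably chosen equations determine it up to sign [1, Thm. 1]. Both statements assume exact covariances. The algorithms of [1] use full-rank sample covariances and are guaranteed to reach a stationary point. The authors name large sample sizes as a limitation. We examine how far that limitation can be reduced in the filter identification step.

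### B. Paper Outline and Contributions

Section II isolates the rotation by granting the estimator one exact reference covariance. It then states the main result, for Gaussian inputs that are white on known random subspaces.

Section III gives a spectral estimator for general randomly oriented input covariances. It succeeds when $(M-1)\tau>1$, where $\tau$ measures the limiting alignment between the eigenspaces of an input covariance and those of its sample version.

Section IV proves lower bounds for all estimators, regardless of running time. The main tool splits a count of invariant tensors into one factor for each pair of processes.

Section V shows that the criterion $(M-1)\tau>1$ is not always optimal. For subspace inputs, it can be beaten at exactly those $q$ where the lower bound does not match it. Section VI discusses limitations.

### C. Relation to Prior Work

Multiple input covariances were used for undirected filters in [2] and for structural equation models in [3]. Covariance matching over the orthogonal group is developed in [4]. Dimension counting is used in [5] to remove orthogonal ambiguities under semialgebraic priors, and Section V uses an argument of that kind. We know of no published exact sample threshold for asymmetric filter identification.

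The condition $(M-1)\tau>1$ is an analogue of the Kesten–Stigum bound [6], and our estimator is modeled on the Bethe Hessian [7]. In block models, second moments rule out reconstruction, and the Kesten–Stigum bound can sometimes be beaten [8]. Invariant theory is used in [9] to bound a second moment in a matching problem with an unknown rotation; see [10] for a related model. The alignment of sample and population eigenvectors was computed in [11].

Our spectral gap argument is inspired by Lehner's formula for norms of free operators [12]. It uses matrices of Lie algebra generators, as in [13]. Related tensor operators are studied in the strong convergence literature [14], [15], whose results we do not need. The Radon transform eigenvalues in Section IV are known [16], [17], as are the kernel product inequality [18] and the function spaces [19] used there.

**Notational conventions.** We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|^2=\langle A,A\rangle$. A partition $\lambda$ has $\ell(\lambda)$ rows and boxes $(i,j)$, and $2\lambda$ doubles each row. The Schur polynomial and Schur module are $s_\mu$ and $S_\mu$. The $O(N)$-module of traceless tensors in $S_\mu(\mathbb R^N)$ is $V_\mu$. Limits are taken as $N\to\infty$ with $M,\alpha,q$ fixed.

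## II. Preliminaries and Problem Statement

### A. Observations and Prior Information

Let $H$ be invertible. Suppose that the output covariance $C_{\mathbf y,0}=HH^\top$ of a white reference input is known exactly. The remaining unknown is the orthogonal matrix $U=C_{\mathbf y,0}^{-1/2}H$. After multiplying the outputs by $C_{\mathbf y,0}^{-1/2}$, the other processes give
$$\mathbf y_m^{(i)}=U\mathbf x_m^{(i)},\qquad m=1,\dots,M,\quad i=1,\dots,P:=\lfloor\alpha N\rfloor .$$
Given the $C_m$, the inputs $\mathbf x_m^{(i)}\sim\mathcal N(0,C_m)$ are independent. They are not observed. The $C_m$ are known, and are drawn independently from a law invariant under orthogonal conjugation. Two such laws are of particular interest.

- **Subspace inputs.** $C_m$ is the projector onto a uniformly random subspace of dimension $Q=\lfloor qN\rfloor$, where $0<q<1$.
- **Wishart inputs.** $C_m=B_mB_m^\top/N$, where $B_m$ is $N\times N$ with independent standard normal entries. Up to scale, this is the construction in the experiments of [1], with $B_m$ square.

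### B. Problem Statement

The sign of $U$ is not identifiable, so we measure accuracy by the overlap
$$\operatorname{ov}(\hat U)=\langle\hat U,U\rangle^2/\|\hat U\|^2\in[0,1].$$
Let $U$ be Haar distributed. Define $\alpha^\star$ as the infimum of those $\alpha$ for which some estimator has $\liminf\mathbb E\operatorname{ov}>0$. Our positive results hold for every fixed $U$.

**Theorem 1.** *Consider $M\ge3$ subspace inputs, and set*
$$\alpha_c=\frac{q}{q+(M-1)(1-q)}.$$

*i) If $q\le1/2$ or $q\ge1-1/M$, then $\alpha^\star=\alpha_c$. For $\alpha<\alpha_c$, every estimator has $\mathbb E\operatorname{ov}=O(1/N)$. For $\alpha>\alpha_c$, the overlap of Algorithm 1 converges in probability to a positive constant.*

*ii) If $1/2<q<1-1/M$, then*
$$\max\Big\{\frac{2q}{M},\,1-\frac{M(1-q)}2\Big\}\le\alpha^\star\le\frac1{2M(1-q)}<\alpha_c .$$
*For $\alpha>1/(2M(1-q))$ and large $N$, the data almost surely determine $U$ up to sign.*

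For example, $M=3$ gives four processes including the reference, the number used in [1, Thm. 1]. At $q=1/2$ the threshold is exactly $N/3$ samples per sampled process. At $q=3/5$ we obtain $2/5\le\alpha^\star\le5/12$, whereas $\alpha_c=3/7$.

**Remark 1.** The lower bounds remain valid without the reference process, since withholding it cannot help. They also hold for the full-rank covariances $C_m+\nu I$, $\nu>0$, because adding white noise to the whitened outputs simulates that model.

## III. Spectral Filter Identification

### A. Matching Input and Output Eigenspaces

Fix two finite partitions of $[0,\infty)$ into intervals, allowing single points. Let $\hat\Pi_{m,a}$ be the spectral projectors of the $m$th sample covariance for the first partition. Let $\Pi_{m,c}$ be those of $C_m$ for the second. We assume:

**(A1)** $\langle U^\top\hat\Pi_{m,a}U,\Pi_{m,c}\rangle\to p(a,c)$ in probability, where $p$ is a deterministic table with positive marginals $p(a)$ and $p(c)$.

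The table is a probability distribution and does not depend on $U$. Define
$$\Phi(a,c)=\frac{p(a,c)}{p(a)p(c)},\qquad \tau=\sum_{a,c}p(a)p(c)\,(\Phi(a,c)-1)^2,\qquad \sigma^2=\operatorname{Var}_p\Phi .$$

> **Algorithm 1: Spectral estimation of the rotation**
>
> 1. Compute the projectors, and set $t=1/((M-1)\tau)$.
> 2. Return a minimizer $\hat U$, over $\|V\|=1$, of
> $$\sum_{m=1}^M\sum_{a,c}\frac{\|\hat\Pi_{m,a}V\,\Pi_{m,c}\|^2}{1-t+t\,\Phi(a,c)}.$$

Step 2 is a symmetric eigenvalue problem. It penalizes matrices that map an input eigenspace to an output eigenspace with which it is poorly aligned.

**Theorem 2.** *Under (A1), if $(M-1)\tau>1$, then*
$$\operatorname{ov}(\hat U)\to\Big(1+\frac{\sigma^2}{M\tau^2(1-t)}\Big)^{-1}\quad\text{in probability}.$$

*Proof.* See Appendix A. ∎

**Complexity and convergence.** Applying the operator in Step 2 costs $O(N^3)$ operations. The proof shows that its spectral gap stays bounded away from zero. Hence $O(\log N)$ shifted power iterations from a random start attain the stated overlap.

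### B. Evaluating the Criterion

For subspace inputs, use the partition $\{0\},(0,\infty)$ on both sides. If $\alpha<q$, the span of the inputs is a $P$-dimensional subspace of the range of $C_m$. Therefore
$$p=\begin{pmatrix}\alpha&0\\q-\alpha&1-q\end{pmatrix},\qquad \tau=\frac{\alpha(1-q)}{q(1-\alpha)}.\tag{1}$$
If $\alpha\ge q$, then $\tau=1$. For $M\ge3$ we have $\alpha_c<q$, and the criterion is equivalent to $\alpha>\alpha_c$.

For Wishart inputs with $\alpha<1$, split $B=[B',B'']$ after $P$ columns. By invariance, the projector $\hat\Pi$ onto the span of the inputs may be taken to project onto the range of $B'$. The matrices $B'B'^\top/N$ and $B''B''^\top/N$ are asymptotically free [22]. The nonzero eigenvalues of the first stay away from zero, and the limiting spectral law of $C$ has no atoms. Thus (A1) holds with the output partition $\{0\},(0,\infty)$ and any input partition into intervals of positive limiting mass.

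The limiting law of $C$ has mean and variance one, and $\operatorname{tr}(\hat\Pi C)\to\alpha+\alpha(1-\alpha)$. The squared correlation between $\hat\Pi$ and $C$ therefore tends to $\alpha(1-\alpha)$. By Cauchy–Schwarz, $\tau$ dominates the squared correlation between any function of $a$ and any function of $c$. A sufficiently fine partition thus succeeds whenever
$$(M-1)\,\alpha(1-\alpha)>1.\tag{2}$$

## IV. Lower Bounds for All Estimators

### A. Reduction to Counting Invariants

Let $(C,X)$ have an $O(N)$-invariant joint law, and put $\Gamma f=\mathbb E[f(X)\mid C]$. Suppose that $(\ker\Gamma)^\perp\subset L^2(X)$ is an orthogonal sum of finite-dimensional invariant subspaces $E_\lambda$, on which $\Gamma^*\Gamma=\tau_\lambda I$. Define
$$\Xi=\sum_{\lambda^1,\dots,\lambda^M}\Big(\prod_m\tau_{\lambda^m}\Big)\dim\big(E_{\lambda^1}\otimes\dots\otimes E_{\lambda^M}\otimes\mathbb R^N\otimes\mathbb R^N\big)^{O(N)}.\tag{3}$$

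**Lemma 1.** *Take $M$ independent copies $(C_m,X_m)$ and an independent Haar matrix $U$. Every estimator based on $(C_m,U\cdot X_m)_{m\le M}$, possibly randomized, satisfies $\mathbb E\operatorname{ov}\le\sqrt\Xi/N$.*

For both ensembles, the eigenvalues $\tau_\lambda$ are expressed through
$$r_{A,B}(\lambda)=\prod_{(i,j)\in\lambda}\frac{A+2j-i-1}{B+2j-i-1}.$$

**Lemma 2.** *In each case below, the data can be simulated from an experiment as in Lemma 1.*

*i) For subspace inputs with $P<Q$, one has $E_\lambda=V_{2\lambda}$ and $\tau_\lambda=r_{P,Q}(\lambda)\,r_{N-Q,N-P}(\lambda)$, where $\ell(\lambda)\le\min(P,N-Q)$.*

*ii) For Wishart inputs with $P\le N$, one has $E_\lambda=S_{2\lambda}(\mathbb R^N)$ and $\tau_\lambda=r_{P,N}(\lambda)$, where $\ell(\lambda)\le P$.*

*Proofs.* See Appendix B. ∎

### B. One Factor for Each Pair of Processes

Each factor of $r_{A,B}$ tends to one along a long row. The weights in (3) therefore do not decay geometrically with the size of $\lambda$, and the shapes of the partitions matter. The next result controls all shapes at once.

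**Proposition 1.** *Set $D=M-1$ if $E_\lambda=V_{2\lambda}$, and $D=M$ if $E_\lambda=S_{2\lambda}(\mathbb R^N)$, where $M\ge2$. Fix $\epsilon>0$. Suppose that every $\lambda$ occurring in (3) satisfies*
$$\ell(\lambda)\le R,\qquad\tau_\lambda\le r_{R,K}(\lambda),$$
*where $R\to\infty$ is an integer and $K\ge(1+\epsilon)DR$. Then $\Xi=O(1)$.*

*Proof.* *Step 1 (A generating function).* Define coefficients $\gamma$ by
$$\mathcal G=\Big(1+\big(\textstyle\sum_ms_1(T_m)\big)^2\Big)\prod_{m<m'}\Big(\sum_\mu s_\mu(T_m)s_\mu(T_{m'})\Big)=\sum\gamma(\mu^1,\dots,\mu^M)\prod_ms_{\mu^m}(T_m).$$
When $D=M$, include in $\mathcal G$ the additional factor $\sum_\lambda s_{2\lambda}(T_m)$ for each $m$. We claim that the dimension in (3) is at most $\gamma(2\lambda^1,\dots,2\lambda^M)$.

Consider $M$ groups of tensor slots, of sizes $n_m$, and two extra slots. By the first fundamental theorem for $O(N)$ [21], contractions along perfect matchings span the invariant functionals. The map from matchings to functionals is equivariant under permutations within each group. On traceless tensors, matchings with a pair inside one group vanish and may be omitted.

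Summed over the $n_m$, the Frobenius characteristic of the permutation module on the retained matchings is $\mathcal G$ [20]. Pairs between two groups give the factor indexed by $m<m'$. Pairs inside a group give $\sum_\lambda s_{2\lambda}$, and the extra slots give the first factor. Schur–Weyl duality now proves the claim.

*Step 2 (Summable weights).* Put
$$w_{A,B}(\mu)=\prod_{(i,j)\in\mu}\frac{A+j-i}{B+j-i}.$$
Let $R\le A<B-1$. Since $(A+x)/(B+x)$ increases with $x$, partitions with at most $R$ rows satisfy
$$r_{A,B}(\lambda)^2\le w_{A,B}(2\lambda),\qquad w_{A,B}(\mu)\le\prod_i\omega_{\mu_i},\qquad\omega_l:=\prod_{j=0}^{l-1}\frac{A+j}{B+j}.\tag{4}$$
The identity $(B-A-1)\omega_l=(B+l-1)\omega_l-(B+l)\omega_{l+1}$ gives $\sum_{l\ge1}\omega_l\le A/(B-A-1)$. Also $\omega_l\le A/B$. Hence
$$\sum_{\ell(\mu)\le R}w_{A,B}(\mu)\le\prod_{l\ge1}\frac1{1-\omega_l}\le\exp\frac{B^2}{(B-A-1)^2}.\tag{5}$$

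*Step 3 (A product inequality).* Let the $T_m$ range over complex $R\times R$ strict contractions. For a vector $\mathbf k$ of nonnegative integers, the Cauchy identity gives
$$\prod_m\det(I-T_mT_m'^*)^{-k_m}=\prod_m\sum_\mu s_\mu(1^{k_m})\operatorname{Tr}\big(S_\mu(T_m)S_\mu(T'_m)^*\big).$$
This is a positive definite kernel. Denote its reproducing kernel norm by $\|\cdot\|_{\mathbf k}$.

The products $\prod_ms_{\mu^m}(T_m)$ with $\ell(\mu^m)\le\min(R,k_m)$ are orthogonal for this norm. Since $s_\mu=\operatorname{Tr}S_\mu$, their squared norms are
$$\prod_m\frac{s_{\mu^m}(1^R)}{s_{\mu^m}(1^{k_m})}=\prod_mw_{R,k_m}(\mu^m),$$
by the hook-content formula. Multiplying kernels adds their exponents, so Aronszajn's product theorem [18] gives
$$\|FF'\|_{\mathbf k+\mathbf k'}\le\|F\|_{\mathbf k}\,\|F'\|_{\mathbf k'}.\tag{6}$$

Set $e=\lfloor\epsilon R/3\rfloor$. Give the first factor of $\mathcal G$ exponent $e$ in every variable. Its norm is bounded, because it has boundedly many terms and $R/e$ is bounded. Give each other factor exponent $R+e$ in the variables it contains, and zero in the rest. Its norm is bounded by (5).

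Each variable occurs in $D$ of these other factors. By (6), with $K'=D(R+e)+e$,
$$\|\mathcal G\|_{(K',\dots,K')}=O(1).$$

*Step 4 (Conclusion).* We have $K'+e\le K$, so $\tau_\lambda\le r_{R,K'}(\lambda)\,r_{K',K'+e}(\lambda)$. Step 1, Cauchy–Schwarz, and (4) give
$$\Xi\le\|\mathcal G\|_{(K',\dots,K')}\Big(\sum_{\ell(\mu)\le R}w_{K',K'+e}(\mu)\Big)^{M/2}.$$
The last sum is bounded by (5). ∎

### C. Impossibility of Recovery

**Theorem 3.** *Let $M\ge3$. Every estimator has $\mathbb E\operatorname{ov}=O(1/N)$ in each of these cases:*

*i) subspace inputs with $q\le1/2$ or $q>1-1/M$, and $\alpha<\alpha_c$;*

*ii) subspace inputs with $1/2<q\le1-1/M$, and $\alpha<\max\{2q/M,\,1-M(1-q)/2\}$;*

*iii) Wishart inputs with $\alpha<1/M$.*

*Proof.* By Lemmas 1 and 2, it suffices to check the hypothesis of Proposition 1. In case iii), take $R=P$ and $K=N$.

In the other cases $\alpha<q$. Put $d=Q-P$ and $\Delta=(Q-N/2)(N/2-P)$. Then $\tau_\lambda$ is the product over boxes of $g(2j-i-1)$, where
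$$g(x)=\frac{(P+x)(N-Q+x)}{(Q+x)(N-P+x)}=\frac{h(u)-d}{h(u)+d},\qquad h(u)=u+\frac\Delta u,\quad u=x+\frac N2.$$
Only arguments $x>-\min(P,N-Q)$ occur. For these, $u>0$ and $h(u)>d$.

In case i) we may assume $\Delta\le0$. This is automatic if $q\le1/2$. If $q>1-1/M$, then $\alpha_c>1/2$, and extra samples cannot hurt, so we may take $\alpha>1/2$.

The function $h$ is then concave and lies below its tangent at $N/2$. That tangent has slope $\theta=1-4\Delta/N^2\in[1,2]$. Substituting it for $h$ gives
$$g(x)\le\frac{R_0+x}{K+x},\qquad R_0=\frac{2P(N-Q)}{\theta N},\quad K=\frac{2Q(N-P)}{\theta N},$$
with $R_0+x>0$. Take $R=\lceil R_0\rceil$. Positivity at $x=1-\ell(\lambda)$ shows that $\ell(\lambda)\le R$. By (1), $R/K\to\tau<1/(M-1)$, as required.

In case ii), $\alpha<1/2<q$, so $\Delta>0$ and $h'\le1$. Take $R=\min(P,N-Q)$. Since $h(u)=d$ at $x=-R$, we have $h(u)-d\le R+x$. Therefore
$$g(x)\le\frac{R+x}{R+2d+x}.$$
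With $K=R+2d$, Proposition 1 applies if $(M-2)\min(\alpha,1-q)<2(q-\alpha)$. This is the stated condition on $\alpha$. ∎

## V. Exact Recovery Below the Spectral Threshold

The sharp bound in Section IV needs $\Delta\le0$. When $\Delta>0$, the linear constraints carried by the samples can identify the filter before the spectral criterion is met.

**Theorem 4.** *Consider subspace inputs with $P\le N/2\le Q$ and $P<Q$. If*
$$2MP(N-Q)>N^2,$$
*then almost surely $\pm U$ are the only orthogonal matrices $U'$ such that every $U'^\top\mathbf y_m^{(i)}$ lies in the range of $C_m$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Theorem 2 and (1) give recovery above $\alpha_c$, and Theorem 3 gives the lower bounds. The endpoint $q=1-1/M$ is covered by its case ii), whose bound there is $1/2=\alpha_c$.

For $1/2<q<1-1/M$, we have $1/(2M(1-q))<1/2$. Above this value Theorem 4 applies, after discarding samples if necessary. The strict comparison with $\alpha_c$ follows from
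$$2Mq(1-q)-q-(M-1)(1-q)=(2q-1)(M-1-Mq)>0.\qquad∎$$

At $q=1/2$ and even $N$, the transition is all-or-nothing. With $(1-\epsilon)N$ samples in total, every estimator has vanishing overlap. With $(1+\epsilon)N$ samples, the filter is determined up to sign.

Theorem 3 iii) and (2) give the corresponding result for the full-rank ensemble.

**Corollary 1.** *For $M\ge6$ Wishart inputs,*
$$\frac1M\le\alpha^\star\le\frac12\Big(1-\sqrt{1-\tfrac4{M-1}}\Big)=\frac1M+O(M^{-2}).$$

## VI. Conclusions, Limitations, and Future Work

For subspace inputs and an exact reference covariance, the spectral threshold $\alpha_c$ is optimal among all estimators if and only if $q\notin(1/2,1-1/M)$. For Wishart inputs, the same algorithm is optimal up to a factor $1+O(1/M)$.

Inside that interval, we have not determined $\alpha^\star$, and Theorem 4 supplies no efficient algorithm. The positive results do not count the cost of learning the reference covariance. The lower bounds concern unstructured filters, as in the first step of [1]. They do not exclude gains from sparsity of the underlying graph, which the closed-loop method of [1] is designed to exploit. The speed of convergence to the large-$N$ thresholds has not been studied.

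## Appendix

### A. Proof of Theorem 2

By equivariance, take $U=I$. Define operators on matrices by
$$\mathcal Z_m(V)=\sum_{a,c}(\Phi(a,c)-1)\hat\Pi_{m,a}V\Pi_{m,c},\qquad\mathcal W_m=1+t\mathcal Z_m,\qquad\mathcal B=\sum_m\mathcal W_m^{-1}-(M-1).$$
Since $t<1$, each $\mathcal W_m$ is positive definite, and both it and its inverse are bounded. The estimate $\hat U$ is a lowest eigenvector of $\mathcal B$.

By invariance, we may conjugate all projectors of process $m$ by an independent Haar matrix $O_m\in SO(N)$. We condition on the unconjugated projectors, so that only the $O_m$ are random.

**Lemma 3.** *There is $\delta>0$ such that, with probability tending to one, $\langle V,\mathcal BV\rangle\ge\delta\|V\|^2$ for all traceless $V$.*

*Proof.* Let $\mathcal A$ be the compression of $\mathcal B$ to traceless matrices. Its least eigenvalue is Lipschitz in the $O_m$ for the Frobenius norm, with a bounded constant. It therefore concentrates about its conditional mean [23]. If the lemma fails, there is a sequence of dimensions and deterministic projectors with tables tending to $p$ and
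$$\mathbb E\,\lambda_{\min}(\mathcal A)\le o(1).\tag{7}$$
We derive a contradiction in five steps.

*Step 1 (A slowly varying test function).* Let $A_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$. Let $\partial^m_{ij}$ differentiate along $O_m\mapsto e^{sA_{ij}}O_m$.

Consider functions $v(O_1,\dots,O_M)$ whose values are finite tuples of matrices or scalars. Matrix operations act on each component. Inner products now include summation over components and expectation. Call a sequence of such functions *tame* if
$$\|v\|=O(1),\qquad\|\nabla v\|^2:=\sum_{m,i,j}\|\partial^m_{ij}v\|^2=o(N^2).$$
Write $v\approx v'$ if $\|v-v'\|\to0$. Since $\sum_{i,j}A_{ij}^\top A_{ij}=2(N-1)I$, multiplication by our projectors or by $O_m^\top$ preserves tameness. So does applying $\operatorname{tr}$.

Set $\beta=N^{1/4}$ and $G=e^{-\beta\mathcal A/2}$. Let $v$ list the images of an orthonormal basis of traceless matrices under $G/\|G\|_{\rm HS}$. Then $\|v\|=1$ and $\operatorname{tr}v=0$ pointwise.

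The divided-difference formula for the derivative of a matrix function gives
$$\|\partial G\|_{\rm HS}^2\le\tfrac12\beta^2\|(\partial\mathcal A)G\|_{\rm HS}^2 .$$
Also $\sum_{m,i,j}\|(\partial^m_{ij}\mathcal A)V\|^2=O(N)\|V\|^2$ for every traceless $V$. Hence $\|\nabla v\|^2=O(\beta^2N)$, and $v$ is tame.

A Gibbs distribution on fewer than $N^2$ states has entropy at most $2\log N$. With (7), this gives
$$\langle v,\mathcal Bv\rangle\le\mathbb E\,\lambda_{\min}(\mathcal A)+2\beta^{-1}\log N\le o(1).\tag{8}$$

*Step 2 (Approximate projectors).* Let $\partial_{ij}=-\partial_{ji}$, $i,j\le n$, be skew-adjoint vector fields with $[\partial_{ij},\partial_{ik}]=\partial_{jk}$ for distinct indices. Define the symmetric operator
$$(Lu)_i=-\frac1{n-2}\sum_j\partial_{ij}u_j,$$
where $u_j$ is the $j$th row of $u$. Integrating by parts twice gives
$$\|Lu\|^2-\langle u,Lu\rangle=\frac1{(n-2)^2}\sum_{i,j,k}\langle\partial_{ik}u_j,\partial_{ij}u_k\rangle.\tag{9}$$
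The right side is at most $(n-2)^{-2}\sum_{i,j}\|\partial_{ij}u\|^2$ in absolute value. When this bound is $o(1)$, expanding $\|Lu-u\|^2\ge0$ yields
$$\langle u,Lu\rangle\le\|u\|^2+o(1).\tag{10}$$

Let $L_m$ be the operator built from $\partial^m_{ij}$, and let $J_m$ be its spectral projector for $(1/2,\infty)$. Both commute with the Laplacian of $SO(N)^M$, so $J_m$ preserves tameness.

Apply (9) on each Laplace eigenspace, and use $\operatorname{dist}(x,\{0,1\})^2\le|x^2-x|$. This gives $\|(L_m-J_m)u\|\le\|\nabla u\|/(N-2)$. Thus $L_mu\approx J_mu$ for tame $u$.

The fields $\sum_m\partial^m_{ij}$ satisfy the same commutation relations. Applying (10) to them gives
$$\sum_m\|J_mv\|^2\le1+o(1).\tag{11}$$

*Step 3 (Equidistribution).* Fix $m$ and suppress it. We claim that for tame $u$,
$$Ju\approx0\quad\Longrightarrow\quad\|\hat\Pi_au\|^2=p(a)\|u\|^2+o(1).\tag{12}$$

After a fixed right translation of $O$, write $\hat\Pi_a=O\operatorname{diag}(I_n,0)O^\top$, where $n/N\to p(a)>0$. Put $z=\hat\Pi_au$ and $z'=O^\top z$, which is supported on its first $n$ rows.

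The field $\partial'_{lk}=\sum_{i,j}O_{il}O_{jk}\partial_{ij}$ differentiates along $O\mapsto Oe^{sA_{lk}}$. The fields $-\partial'_{lk}$, $l,k\le n$, satisfy the relations of Step 2. Let $L'$ be their operator. Since $\sum_j\partial_{ij}O_{jk}=-(N-1)O_{ik}$, inequality (10) gives
$$\langle z,Lz\rangle=\frac{N-1}{N-2}\|z\|^2-\frac{n-2}{N-2}\langle z',L'z'\rangle\ge(1-p(a))\|z\|^2-o(1).$$
Thus $\|(1-J)z\|^2\le p(a)\|z\|^2+o(1)$.

Because $Ju\approx0$, we also have $\|z\|^2=\langle u,(1-J)z\rangle+o(1)$. Cauchy–Schwarz now gives $\|z\|^2\le p(a)\|u\|^2+o(1)$. Both sides sum over $a$ to $\|u\|^2+o(1)$, which proves (12).

*Step 4 (Multiplication on the right).* Let $b$ be $I$ or one of the $\Pi_c$. From $\partial_{ij}b=[A_{ij},b]$, direct calculation gives
$$L(ub)=(Lu)b+\frac N{N-2}\big(\operatorname{tr}(u)\,b-\operatorname{tr}(ub)\,I\big)-\frac{u^\top b-bu^\top}{N-2}.\tag{13}$$
For a tame scalar function $s$, we have $\|L(sI)\|^2\le\|\nabla s\|^2/(N(N-2)^2)\to0$. Hence (13) implies $(1-J)(sb)\approx\operatorname{tr}(b)\,sI$.

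Put $w=(1-J)v$ and $s=\operatorname{tr}(wb)$. Since $v$ is traceless,
$$\|s\|^2=\langle w,sb\rangle=\langle v,(1-J)(sb)\rangle=o(1).$$
So $\operatorname{tr}w\approx0$ and $\operatorname{tr}(w\Pi_c)\approx0$. Equation (13) now gives $J(w\Pi_c)\approx0$, and (12) yields
$$\|\hat\Pi_aw\Pi_c\|^2=p(a)\|w\Pi_c\|^2+o(1).\tag{14}$$
As $\sum_ap(a)\Phi(a,c)=1$, it follows that $\langle w,\mathcal Ww\rangle=\|w\|^2+o(1)$.

*Step 5 (The equality case).* Restore $m$. Completing the square in $\langle v,\mathcal W_m^{-1}v\rangle$, and using $\langle v,w_m\rangle=\|w_m\|^2$, gives
$$\langle v,\mathcal Bv\rangle=1-\sum_m\|J_mv\|^2+\sum_m\big\|\mathcal W_m^{-1/2}(v-\mathcal W_mw_m)\big\|^2+o(1).$$
By (8) and (11),
$$v\approx\mathcal W_mw_m,\qquad\sum_m\|J_mv\|^2\to1.\tag{15}$$

Repeat the argument for $v^\top$, exchanging the two families of projectors. For $w'_m=((1-J_m)v^\top)^\top$ this gives
$$v\approx\mathcal W_mw'_m,\qquad\|w'_m\Pi_{m,c}\|^2=p(c)\|w'_m\|^2+o(1).$$
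Thus $w_m\approx w'_m$, and (14) becomes $\|\hat\Pi_{m,a}w_m\Pi_{m,c}\|^2=p(a)p(c)\|w_m\|^2+o(1)$.

Since $J_mv=v-w_m\approx t\mathcal Z_mw_m$, we obtain
$$\|J_mv\|^2=t^2\tau\,(1-\|J_mv\|^2)+o(1).$$
Now $t^2\tau=t/(M-1)$, so $\sum_m\|J_mv\|^2\to Mt/(M-1+t)<1$. This contradicts (15). ∎

It remains to construct an approximate null vector of $\mathcal B$. Norms are again those of single matrices. Define
$$\eta_m^0=I,\qquad\eta_m^{k+1}=t\,\mathcal Z_m\Big(\sum_{m'\ne m}\eta_{m'}^k\Big),\qquad\psi^k=\sum_m\eta_m^k,\qquad\xi_m^k=\eta_m^{k+1}-\eta_m^k .$$
Then $\mathcal W_m(\psi^k-\eta_m^k)=\psi^k+\xi_m^k$. Consequently,
$$\mathcal B\psi^k=-\sum_m\mathcal W_m^{-1}\xi_m^k.\tag{16}$$

Bounded matrix families with convergent joint moments become asymptotically free under independent Haar conjugations [22]. We may assume such convergence by passing to subsequences, since the limits below depend only on $p$.

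In the limit, $\xi_m^0=\mathcal Z_m(I)/\tau-I$ has trace zero and squared norm $\sigma^2/\tau^2$. The weighted row and column sums of $\Phi-1$ vanish, so the projectors in $\mathcal Z_m$ may be replaced by their centered versions.

By induction, $\xi_m^k$ is a sum of alternating products of $2k+1$ centered elements, beginning and ending with process $m$. Freeness makes the $\xi_m^k$ orthogonal to each other and to $I$. It also gives
$$\|\xi_m^{k+1}\|^2=t^2\tau\sum_{m'\ne m}\|\xi_{m'}^k\|^2,\qquad\text{so that}\qquad\|\xi_m^k\|^2=t^k\sigma^2/\tau^2 .$$

Letting first $N$ and then $k$ tend to infinity, and using (16), we find
$$\operatorname{tr}\psi^k\to M,\qquad\|\psi^k\|^2\to M^2+\frac{M\sigma^2}{\tau^2(1-t)},\qquad\|\mathcal B\psi^k\|\to0 .$$
By Lemma 3 and interlacing, every eigenvalue of $\mathcal B$ except the lowest is at least $\delta$. The lowest eigenvalue therefore tends to zero, and the component of $\psi^k$ orthogonal to $\hat U$ vanishes. This gives the stated overlap. ∎

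### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Assume $\Xi<\infty$. Write $\mathbf C=(C_m)_m$, $\mathbf X=(X_m)_m$, and $\mathbf Y=U\cdot\mathbf X$. Choose a product orthonormal basis $(f_j)$ of $L^2(\mathbf X)$ adapted to the $E_\lambda$ and to $\ker\Gamma$. Set
$$h_j(\mathbf C)=\mathbb E[f_j(\mathbf Y)\,U\otimes U\mid\mathbf C].$$
Basis elements with a factor in $\ker\Gamma$ give $h_j=0$. On the block $\bigotimes_mE_{\lambda^m}$, with character $\chi$,
$$\sum_j\mathbb E\|h_j\|_F^2=\Big(\prod_m\tau_{\lambda^m}\Big)\,\mathbb E\big[(\operatorname{Tr}U^\top U')^2\,\chi(U^\top U')\big],$$
where $U'$ is an independent Haar matrix. The last expectation is the dimension in (3). Therefore $h=\sum_jh_j(\mathbf C)f_j(\mathbf Y)$ has squared $L^2$ norm $\Xi$ under the product $\pi$ of the marginal laws.

The vector measures $h\,d\pi$ and $\mathbb E[U\otimes U;\,(\mathbf C,\mathbf Y)\in\cdot\,]$ agree against $g(\mathbf C)f_j(\mathbf Y)$ for every bounded $g$. By $L^2$ approximation they agree on product sets, and hence everywhere.

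Normalize $\|\hat U\|_F=1$. Cauchy–Schwarz gives
$$N\,\mathbb E\operatorname{ov}=\mathbb E(\operatorname{Tr}\hat U^\top U)^2=\int\langle\hat U\otimes\hat U,h\rangle_F\,d\pi\le\sqrt\Xi .$$
For a randomized estimator, condition on its internal randomness. ∎

*Proof of Lemma 2.* We use three standard facts about zonal polynomials [20, Ch. VII].

- Polynomials on symmetric matrices split into irreducible spaces $\mathcal P_\lambda\cong S_{2\lambda}$ under congruence.
- If $f\in\mathcal P_\lambda$, $\Pi$ is a projector of rank $B\ge\ell(\lambda)$, and $\Pi'$ projects onto a uniform $A$-dimensional subspace of its range, then $\mathbb Ef(\Pi')=r_{A,B}(\lambda)f(\Pi)$.
- If $T$ is the leading $P\times P$ block of a Haar matrix in $O(N)$, then $\mathbb E\,S_\mu(T)=0$ unless $\mu=2\lambda$. In that case it equals $r_{P,N}(\lambda)$ times the projector onto the line of $O(P)$-invariants.

i) Given the span of the outputs, their remaining randomness has a law independent of $(C,U)$. We may thus take $X$ to be the projector onto the span of the inputs.

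The space $L^2(X)$ is the multiplicity-free sum of the $V_{2\lambda}$ with $\ell(\lambda)\le\min(P,N-P)$ [16], [17]. A highest weight vector in the complexification of $V_{2\lambda}$ is
$$f(X)=\prod_k\det\big((F^\top XF)_{1:k,1:k}\big)^{\lambda_k-\lambda_{k+1}},$$
where $F$ is a complex matrix with independent columns and $F^\top F=0$.

This polynomial belongs to $\mathcal P_\lambda$, so $\mathbb E[f(X)\mid C]=r_{P,Q}(\lambda)f(C)$. It also satisfies $f(I-X)=(-1)^{|\lambda|}f(X)$. Given $X$, the range of $I-C$ is uniform inside that of $I-X$. Hence
$$\mathbb E[f(C)\mid X]=r_{N-Q,N-P}(\lambda)f(X).$$
The product of the two constants is $\tau_\lambda$. It vanishes if $\ell(\lambda)>N-Q$.

ii) Up to scale, the input matrix is $BZ$, where $Z$ is an independent $N\times P$ standard Gaussian matrix. In the polar decomposition of $Z$, the isometry is uniform and independent of the positive factor. The data can therefore be simulated from $(BB^\top,UX)$, where $X$ consists of the first $P$ columns of $B$.

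Given $BB^\top$, an independent copy of $B$ is $BO$ with $O$ Haar. The Wiener chaos decomposition and the Cauchy decomposition give
$$L^2(X)=\bigoplus_\mu S_\mu(\mathbb R^N)\otimes S_\mu(\mathbb R^P).$$
By Mehler's formula, $\Gamma^*\Gamma$ acts on each summand as $I\otimes\mathbb E\,S_\mu(T)$, where $T$ is the leading block of $O$. The third fact completes the proof. ∎

### C. Proof of Theorem 4

Put $b=N-Q$ and $d=Q-P$. Each process gives an independent uniform flag $X_m\subset S_m$ of dimensions $(P,Q)$, namely the span of its inputs and the range of $C_m$. We must show that almost surely no orthogonal $G\ne\pm I$ satisfies $GX_m\subset S_m$ for all $m$.

Fix $G$, with complex eigenspaces $\Lambda_i$ of dimensions $\nu_i$. The variety of complex flags $X\subset S$ has dimension $Pb+d(P+b)$. We bound the dimension of the subset where $GX\subset S$. This also bounds the dimension of its real points.

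Stratify by $s_i=\dim(X\cap\Lambda_i)$, and put $s=\sum_is_i$. The largest $G$-invariant subspace of $X$ is $X_*=\bigoplus_i(X\cap\Lambda_i)$. Choosing it takes $\sum_is_i(\nu_i-s_i)$ parameters.

In the quotient by $X_*$, set
$$Y_0=S/X_*,\qquad Y_1=X/X_*,\qquad Y_{k+1}=Y_k\cap G^{-1}Y_k\quad(k\ge1).$$
This chain reaches zero. Stratify further by $n_k=\dim Y_k$, and put $d_k=n_k-n_{k+1}$.

The space $Y_k$ contains $Y_{k+1}+GY_{k+1}$, which has dimension $n_{k+1}+d_{k+1}$. Hence $d=d_0\ge d_1\ge\cdots$. Given $Y_{k+1}$, choosing $Y_k$ takes at most $(d_k-d_{k+1})(N-s-n_k)$ parameters. Summation by parts gives
$$\sum_{k\ge0}(d_k-d_{k+1})(N-s-n_k)=db+\sum_{k\ge1}d_{k-1}d_k\le d(b+P-s).$$
The stratum therefore has codimension at least $Pb-\sum_is_it_i$, where $t_i=\max(\nu_i-s_i-d,0)$.

We have $s_i\le P$, and $t_i\le b$ because $s_i\ge\nu_i+P-N$. If $s_it_i>0$, the weighted arithmetic–geometric mean inequality and $P,b\le N/2$ give
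$$\frac{\nu_i}N=\frac PN\cdot\frac{s_i}P+\frac bN\cdot\frac{t_i}b+\frac dN\ge\Big(\frac{s_i}P\Big)^{P/N}\Big(\frac{t_i}b\Big)^{b/N}\ge\sqrt{\frac{s_it_i}{Pb}}.$$
The $M$ conditions thus have total codimension at least
$$\frac{MPb}{N^2}\Big(N^2-\sum_i\nu_i^2\Big).\tag{17}$$

Finally, let $G$ vary with its eigenvalue multiplicities fixed. Its centralizer has an orthogonal factor for each real eigenvalue and a unitary factor for each conjugate pair. Its conjugacy class therefore has dimension $\frac12(N^2-\sum_i\nu_i^2)-\sum_{\rm pairs}\nu_i$. Each conjugate pair adds one angle, so the whole family has dimension at most $\frac12(N^2-\sum_i\nu_i^2)$.

For $G\ne\pm I$, this is strictly less than (17). There are finitely many multiplicity patterns. The tuples of flags admitting such a $G$ thus form a semialgebraic set of positive codimension, which has probability zero. ∎
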